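# A Necessary and Sufficient Condition for Derivative-Based Bounds on Interactions of Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent inputs, Roustant, Fruth, Iooss and Kuhnt bounded the superset importance of a group of variables by a mean squared crossed derivative, and identified the best constant. We consider inputs with an arbitrary log-concave joint density, and allow any positive continuous weight on the derivative. We give a necessary and sufficient condition for the bound to hold, and determine its best constant up to a factor depending only on the order $k$ of the interaction. Without weight, this constant is comparable to the squared volume of the largest coordinate box on which the density is nearly constant. We also give an explicit weight for which the bound always holds, with the sharp constant $8^k$. The criterion transfers to laws with the same copula and smooth positive marginal densities. For nondegenerate Gaussian inputs, the best unweighted constant is exactly the inverse of a permanent.

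*Keywords:* Sensitivity analysis, Interactions, Superset importance, Dependent inputs, Log-concave distribution, Weighted Poincaré inequality

## 1. Introduction

Users of a numerical model with many uncertain inputs often need to know which inputs act jointly. The superset importance $D_I^{\rm super}$ of a group $I$ measures the error made when all interactions containing $I$ are removed from the model [7, 13]. It is costly to estimate, so one looks for bounds in terms of derivative-based global sensitivity measures (DGSM). Following the results of [22, 11] for one input, Roustant, Fruth, Iooss and Kuhnt [20, Theorem 1 and Remark 1] proved that

$$D_I^{\rm super}\le \prod_{i\in I}C(\mu_i)\;E\big[(\partial_Ig(X))^2\big],\qquad \partial_I=\prod_{i\in I}\frac{\partial}{\partial x_i}.\tag{1}$$

Here the inputs are independent and $C(\mu_i)$ is a Poincaré constant of $X_i$. They also showed that the optimal Poincaré constants give the best constant in (1).

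Later work has improved the factors in (1). Optimal one-dimensional constants are computed in [19]. Weighted inequalities are developed in [6] for single inputs and in [10] for interactions, with independent inputs and products of one-dimensional weights. For dependent inputs, total indices are bounded in [12] through dependency models, and in [5] for independent blocks of inputs.

The closest analytic results concern Hardy operators. Muckenhoupt [15] characterized the admissible weights in one variable, and Sawyer [21] in two. Criteria in more variables are known when one of the weights is a product [16]. These results treat functions that vanish on the faces of an orthant. Under dependence, the superset importance involves instead a minimization over $|I|$ unknown functions.

In this paper we determine when an inequality of type (1) holds, for each log-concave joint density, each positive continuous weight and each order $k=|I|$. Theorem 1 gives the best constant up to a factor that depends on $k$ only. In particular, this factor depends neither on the number of inputs nor on the strength of their dependence. Theorem 2 gives an explicit weight that is always admissible. To our knowledge, no such characterization was available for interactions of dependent inputs.

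Section 2 introduces the sensitivity measures. Section 3 proves the two theorems and extends the criterion to other marginals. Section 4 gives two explicit constants: one contains (1) and needs no log-concavity, and the other is the exact Gaussian constant. Section 5 presents examples, and Section 6 concludes.

## 2. Global sensitivity measures for dependent inputs

### 2.1. Superset importance

Let $X=(X_1,\dots,X_d)$ have law $\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Fix $I\subseteq\{1,\dots,d\}$ of size $k\ge1$. Let $\mathcal A_I$ be the space of sums $\sum_{i\in I}h_i(x_{-i})$, where $h_i\in L^2(\mu)$ does not depend on $x_i$. Following the projection viewpoint of [7, 8], set

$$D_I^{\rm super}(g)=\inf_{u\in\mathcal A_I}\|g-u\|^2 .$$

For independent inputs, the Sobol–Hoeffding terms $g_J$ with $J\not\supseteq I$ belong to $\mathcal A_I$, and the others are orthogonal to it. We then recover the usual formula $D_I^{\rm super}=\sum_{J\supseteq I}\operatorname{var}(g_J)$.

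### 2.2. Weighted crossed DGSM

Unless stated otherwise, $\mu$ has a log-concave density $p=e^{-V}$. We take $p$ positive and continuous on an open convex set $\Omega$, and zero outside. We use two standard facts. First, $p(x)\le Ae^{-b|x|}$ for some $A,b>0$. Second, integrating a log-concave function over some of its variables gives a log-concave function [17].

A *model* is a function $g\in C^k(\Omega)\cap L^2(\mu)$. A *weight* is a positive continuous function $a$ on $\Omega$. Let $K_I(a)$ be the smallest constant such that, for all models,

$$D_I^{\rm super}(g)\le K_I(a)\int(\partial_Ig)^2\,a\,d\mu ,\tag{2}$$

with $K_I(a)=\infty$ if there is none. For $a=1$, the integral is the crossed DGSM $\nu_I(g)$ of [20].

We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on $k$, and $A\asymp B$ if also $B\lesssim A$.

### 2.3. Local scales of a log-concave density

An *$I$-box* is a set $R=\{x+\sum_{i\in I}s_ie_i:|s_i|\le l_i/2\}$ with sides $l_i>0$. Its volume is $|R|=\prod_{i\in I}l_i$. We write $\langle f\rangle_R$ for the Lebesgue average of $f$ on $R$, and $cR$ for the concentric box with sides $cl_i$.

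**Definition 1.** An $I$-box $R$ is *flat* if $2R\subset\Omega$ and $\max_{2R}p\le2\min_{2R}p$.

For $x\in\Omega$, define

$$r_i(x)=\sup\{t>0:\ \max_\pm V(x\pm te_i)<V(x)+1\},\qquad r_J=\prod_{j\in J}r_j,\qquad |z|_x=\sum_{i=1}^d\frac{|z_i|}{r_i(x)} .$$

Each $r_i$ is positive, finite and lower semicontinuous. Let $Q(x)$ be the $I$-box centered at $x$ with sides $r_i(x)/(8k)$. Thus $|y-x|_x\le1/8$ for $y\in2Q(x)$.

Finally, for $J\subseteq I$ and $x\in\Omega$, consider the smallest orthant moment

$$w_J(x)=\min_{\varepsilon\in\{-1,1\}^J}\int_{(0,\infty)^J}\Big(\prod_{j\in J}t_j\Big)\,p\Big(x+\sum_{j\in J}\varepsilon_jt_je_j\Big)\,dt .\tag{3}$$

We set $w_\emptyset=p$, and $w_J=0$ outside $\Omega$. The following facts are proved in Appendix A.

**Lemma 1.**

(a) *If $x\in\Omega$ and $|y-x|_x\le1/8$, then $y\in\Omega$, $|V(y)-V(x)|\le1/8$, and $1/2\le r_i(y)/r_i(x)\le2$ for all $i$. In particular, $Q(x)$ is flat.*

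(b) *For measurable $f\ge0$, we have $4^{-k}\int_\Omega f\le\int_\Omega\langle f\rangle_{Q(x)}\,dx\le4^k\int_\Omega f$.*

(c) *For $J\subseteq I$, the function $w_J$ is log-concave, is positive on $\Omega$, and is bounded by $A'e^{-b'|x|}$ for some $A',b'>0$. Moreover, $w_J\lesssim p\,r_J^2$ on $\Omega$.*

(d) *There are functions $\chi_n\in C_c^\infty(\Omega)$ with $0\le\chi_n\le1$, equal to $1$ on any given compact subset of $\Omega$ for large $n$, such that $|\partial_J\chi_n|\le c_d/r_J$ for all $n$ and $J$. The constant $c_d$ depends only on $d$.*

## 3. A criterion linking superset importance and crossed DGSM

Our main result shows that (2) can be tested on one flat box at a time.

**Theorem 1.** *Let $\mu$ have a log-concave density on $\mathbb R^d$, let $|I|=k\ge1$, and let $a$ be any weight. Set*

$$M_I(a)=\sup_{R\text{ flat}}|R|^2\,\langle1/a\rangle_R .$$

*There is a constant $c_k$, depending only on $k$, such that*

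$$\frac{M_I(a)}{2\cdot4^k}\le K_I(a)\le c_k\,M_I(a).\tag{4}$$

*In particular, (2) holds with a finite constant if and only if $M_I(a)<\infty$. Moreover,*

$$K_I(a)\asymp\sup_{x\in\Omega}r_I(x)^2\langle1/a\rangle_{Q(x)},\qquad K_I(1)\asymp\sup_{R\text{ flat}}|R|^2\asymp\sup_\Omega r_I^2 .\tag{5}$$

The constant $K_I(1)$ can be infinite (Section 5.2). The next theorem gives a weight for which the constant is always finite and explicit.

**Theorem 2.** *Let $\mu$ have a log-concave density $p$, and let $\tau_I=w_I/p$, with $w_I$ given by (3). Then every model satisfies*

$$D_I^{\rm super}(g)\le8^k\int(\partial_Ig)^2\,\tau_I\,d\mu .\tag{6}$$

*For the uniform law on a cube, $8^k$ is the best constant.*

The proof of (1) uses the fact that derivatives of a centered interaction term remain centered in the other variables. This fails under dependence. We work instead with primitives of the residual multiplied by the density, for which centering is preserved. Each integration changes the weight. The new weight is again log-concave, so the same one-dimensional inequality applies in the next variable.

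That inequality is the following lemma. Its last step is a classical Hardy inequality, dual to the logistic Poincaré inequality used in [19].

**Lemma 2.** *Let $f$ be an integrable log-concave function on $\mathbb R$, positive exactly on an open interval $L$. Set $Tf(x)=\min_\pm\int_0^\infty tf(x\pm t)\,dt$. Suppose that $u=0$ outside $L$, $\int_Lu^2/f<\infty$ and $\int u=0$. Then $U(x)=\int_{-\infty}^xu$ vanishes outside $L$, and*

$$\int_L\frac{U^2}{Tf}\le8\int_L\frac{u^2}{f}.$$

*Proof.* The first assertion is immediate. By homogeneity, assume that $f$ is a probability density, with distribution function $F$. Fix $x\in L$.

Since $F$ is log-concave, $f(y)\le f(y)/F(y)\le f(x)/F(x)$ for $y\ge x$. A nonnegative function on $(0,\infty)$ with integral $s$ and upper bound $m$ has first moment at least $s^2/(2m)$. Hence

$$\int_0^\infty tf(x+t)\,dt\ge\frac{F(x)(1-F(x))^2}{2f(x)} .$$

The symmetric bound holds on the left of $x$. Therefore $Tf\ge F^2(1-F)^2/(2f)$.

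Write $U=\Phi\circ F$. Then $\Phi\in H_0^1(0,1)$ and $\int_0^1\Phi'^2=\int_Lu^2/f$. It remains to check that

$$\int_0^1\frac{\Phi(s)^2}{s^2(1-s)^2}\,ds\le4\int_0^1\Phi'(s)^2\,ds .$$

The function $v(s)=\sqrt{s(1-s)}$ satisfies $-v''/v=1/(4s^2(1-s)^2)$. For $\Phi\in C_c^\infty(0,1)$, the inequality follows from

$$0\le\int(\Phi'-\Phi v'/v)^2=\int\Phi'^2+\int\Phi^2v''/v .$$

It extends to $H_0^1(0,1)$ by density and Fatou's lemma. $\square$

Let $P_j$ denote integration in the $j$th variable from $-\infty$ to $x_j$, and let $P_J=\prod_{j\in J}P_j$.

**Lemma 3.** *Let $g$ be a model, let $h$ be its orthogonal projection onto $\mathcal A_I^\perp$, and set $U_J=P_J(hp)$ for $J\subseteq I$. Then*

$$\int_\Omega\frac{U_J^2}{w_J}\,dx\le8^{|J|}D_I^{\rm super}(g)\qquad(J\subseteq I),\tag{7}$$

$$D_I^{\rm super}(g)\le\int_\Omega|U_I|\,|\partial_Ig|\,dx .\tag{8}$$

*Proof.* We prove (7) by induction on $|J|$, together with two further properties:

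- $U_J=0$ almost everywhere outside $\Omega$;
- $\int U_J\,dx_i=0$ almost everywhere, for each $i\in I\setminus J$.

For $J=\emptyset$, all three hold because $\|h\|^2=D_I^{\rm super}(g)$ and $E[h\mid X_{-i}]=0$ for $i\in I$.

Assume them for $J$. Since $w_J$ is integrable, the Cauchy–Schwarz inequality gives $U_J\in L^1(\mathbb R^d)$. Take $j\in I\setminus J$ and put $J'=J\cup\{j\}$. By Lemma 1(c), Lemma 2 applies with $f=w_J$ and $u=U_J$ on almost every line parallel to $e_j$ that meets $\Omega$. On almost every other such line, $U_J=0$. Thus $U_{J'}=0$ almost everywhere outside $\Omega$.

Let $T_j$ denote $T$ acting on $x_j$. For each sign vector $\varepsilon$ on $J'$, the quantity $\int_0^\infty t\,w_J(x+\varepsilon_jte_j)\,dt$ is at most the integral in (3) associated with $J'$ and $\varepsilon$. Hence $T_jw_J\le w_{J'}$ on $\Omega$, and

$$\int_\Omega\frac{U_{J'}^2}{w_{J'}}\le\int_\Omega\frac{U_{J'}^2}{T_jw_J}\le8\int_\Omega\frac{U_J^2}{w_J}.$$

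For $i\in I\setminus J'$, Fubini's theorem gives $\int U_{J'}\,dx_i=P_j\int U_J\,dx_i=0$. This completes the induction.

We now prove (8). We have $\partial_{I\setminus J}U_I=U_J$ in the weak sense. With the cutoffs of Lemma 1(d), integration by parts gives

$$(-1)^k\int\chi_nU_I\,\partial_Ig\,dx=\int\chi_n\,gh\,d\mu+\sum_{\emptyset\ne J\subseteq I}\int g\,(\partial_J\chi_n)\,U_J\,dx .$$

The first term on the right tends to $\int gh\,d\mu=D_I^{\rm super}(g)$. The square of the term indexed by $J$ is at most

$$\int_\Omega\frac{U_J^2}{w_J}\;\int_\Omega g^2(\partial_J\chi_n)^2w_J .$$

The last integrand tends to zero pointwise. By Lemma 1(c) and (d), it is bounded by a fixed multiple of $g^2p$. These terms therefore vanish in the limit, and (8) follows. $\square$

*Proof of Theorem 2.* By (8), the Cauchy–Schwarz inequality and (7),

$$D_I^{\rm super}(g)^2\le8^kD_I^{\rm super}(g)\int(\partial_Ig)^2w_I\,dx ,$$

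which gives (6).

For the uniform law on $(0,1)^d$, we have $\tau_I(x)=\prod_{i\in I}\frac12\min(x_i,1-x_i)^2$. Take $g(x)=\prod_{i\in I}x_i^{-\beta}$ and let $\beta\uparrow1/2$. Then

$$D_I^{\rm super}(g)=\Big(\frac1{1-2\beta}+O(1)\Big)^k,\qquad\int(\partial_Ig)^2\tau_I\,d\mu=\Big(\frac{\beta^2}{2(1-2\beta)}+O(1)\Big)^k .$$

The ratio tends to $8^k$. $\square$

*Proof of Theorem 1.* Put $m=\sup_{x\in\Omega}r_I(x)^2\langle1/a\rangle_{Q(x)}$. Since $Q(x)$ is flat and $|Q(x)|=(8k)^{-k}r_I(x)$, we have $m\lesssim M_I(a)$. It suffices to prove $K_I(a)\lesssim m$ and the left inequality of (4).

*Upper bound.* Assume $m<\infty$, and use the notation of Lemma 3. On an interval of length $l$, an absolutely continuous function satisfies $|u|\le\langle|u|\rangle+l\langle|u'|\rangle$. Apply this in each variable of an $I$-box $Q$ with sides $l_i$, and then use the Cauchy–Schwarz inequality. For almost every value of the coordinates outside $I$, we obtain

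$$\operatorname*{ess\,sup}_QU_I^2\le2^k\sum_{J\subseteq I}\Big(\prod_{i\in I\setminus J}l_i^2\Big)\langle U_J^2\rangle_Q .$$

Take $Q=Q(x)$. By Lemma 1(a), the functions $p$ and $r_i$ are within a factor $2$ of their values at $x$ on this box. Hence

$$\Big\langle\frac{U_I^2}{ap}\Big\rangle_{Q(x)}\le\frac{2m}{p(x)r_I(x)^2}\operatorname*{ess\,sup}_{Q(x)}U_I^2\lesssim m\sum_{J\subseteq I}\Big\langle\frac{U_J^2}{p\,r_J^2}\Big\rangle_{Q(x)} .$$

Integrate over $x$. Lemma 1(b), Lemma 1(c) and (7) give in turn

$$\int_\Omega\frac{U_I^2}{ap}\lesssim m\sum_{J\subseteq I}\int_\Omega\frac{U_J^2}{p\,r_J^2}\lesssim m\sum_{J\subseteq I}\int_\Omega\frac{U_J^2}{w_J}\lesssim m\,D_I^{\rm super}(g).$$

Applying the Cauchy–Schwarz inequality in (8) now yields $K_I(a)\lesssim m$.

*Lower bound.* Assume $K=K_I(a)<\infty$, and let $\varphi,f\in C_c^\infty(\Omega)$. The function $\partial_I\varphi/p$ is orthogonal to $\mathcal A_I$. The function $g=P_If$ is a bounded model with $\partial_Ig=f$. Therefore

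$$\Big(\int f\varphi\Big)^2=\Big(\int g\,\partial_I\varphi\Big)^2\le D_I^{\rm super}(g)\int\frac{(\partial_I\varphi)^2}{p}\le K\int f^2ap\;\int\frac{(\partial_I\varphi)^2}{p}.$$

Let $f$ tend uniformly to $\varphi/(ap)$, with supports in a fixed compact subset of $\Omega$. This gives

$$\int\frac{\varphi^2}{ap}\le K\int\frac{(\partial_I\varphi)^2}{p}.\tag{9}$$

Let $R$ be a flat box with center $x$ and sides $l_i$. Choose $\theta\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$, and apply (9) to

$$\varphi(y)=\zeta(y_{-I})\prod_{i\in I}\theta\Big(\frac{y_i-x_i}{l_i}\Big).$$

Here $\zeta$ is smooth, $\int\zeta^2=1$, and its support shrinks to $x_{-I}$; this factor is omitted if $k=d$. Since $a$ and $p$ are continuous, the limit gives

$$\frac{|R|\,\langle1/a\rangle_R}{\max_{2R}p}\le K\,\frac{(\int\theta'^2)^k}{|R|\min_{2R}p}.$$

The infimum of $\int\theta'^2$ is $4$. As $R$ is flat, $|R|^2\langle1/a\rangle_R\le2\cdot4^kK$. $\square$

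Up to a factor depending on $k$, the weight $\tau_I$ is pointwise minimal among admissible weights $a$ for which $ap$ is log-concave.

**Corollary 1.** *If $p$ and $ap$ are log-concave, then*

$$\sup_\Omega\frac{\tau_I}{a}\lesssim K_I(a)\le8^k\sup_\Omega\frac{\tau_I}{a}.$$

*In particular, $K_I(1)\asymp\sup_\Omega\tau_I$.*

*Proof.* The upper bound follows from Theorem 2. Since $1/(ap)$ is convex, its average on $Q(x)$ is at least its value at $x$. By Lemma 1(a), $\langle1/a\rangle_{Q(x)}\ge1/(2a(x))$. We conclude with (5) and the bound $\tau_I\lesssim r_I^2$ of Lemma 1(c). $\square$

Because the weight in Theorem 1 is arbitrary, the criterion also applies beyond log-concave laws.

**Corollary 2.** *Let $Z$ have a log-concave density, positive on $\Omega$. Let $X_i=S_i(Z_i)$, where $S_i$ is an increasing $C^k$ diffeomorphism defined on the $i$th projection of $\Omega$. Define models, weights and the best constant $K_I^X(a)$ on $S(\Omega)$ as in Section 2.2. Then*

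$$K_I^X(a)=K_I^Z(\tilde a)\asymp M_I^Z(\tilde a),\qquad\tilde a(z)=\frac{a(S(z))}{\prod_{i\in I}S_i'(z_i)^2}.$$

*Proof.* The map $g\mapsto g\circ S$ is a bijection between models, and it preserves $D_I^{\rm super}$. Moreover, $\partial_I(g\circ S)=\big((\partial_Ig)\circ S\big)\prod_{i\in I}S_i'$. Apply Theorem 1. $\square$

**Remark 1.** Corollary 2 covers independent inputs and nondegenerate Gaussian copulas, with any marginal densities that are smooth and positive on open intervals. These may be multimodal or heavy-tailed. Transforming the inputs was suggested in the conclusion of [20], and the corresponding transport of first-order inequalities is used in [5].

## 4. Computation of explicit constants

The first result contains (1), with its constant, for $C^k$ models. It requires neither independence nor log-concavity.

**Proposition 1.** *Let $\mu$ be any probability law on $\mathbb R^d$. Suppose that, for each $i\in I$, almost every conditional law of $X_i$ given $X_{-i}$ satisfies $\operatorname{var}(f)\le C_iE[f'^2]$ for all square-integrable $C^1$ functions $f$. If $g\in C^k(\mathbb R^d)$ and $\partial_Jg\in L^2(\mu)$ for all $J\subseteq I$, then*

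$$D_I^{\rm super}(g)\le\Big(\prod_{i\in I}C_i\Big)\nu_I(g).$$

*Proof.* For $k=1$, integrate the conditional inequality. For $k>1$, choose $j\in I$, put $I'=I\setminus\{j\}$, and let $\eta>0$. Apply the case $k=1$ to $\partial_{I'}g$. By density of $C_c^\infty$ in $L^2$, there is $f\in C_c^\infty(\mathbb R^{d-1})$ such that

$$\|\partial_{I'}g-f(x_{-j})\|^2\le C_j\nu_I(g)+\eta .$$

The function $G=P_{I'}f$ is smooth, is bounded together with its derivatives, and does not depend on $x_j$. By induction,

$$D_I^{\rm super}(g)\le D_{I'}^{\rm super}(g-G)\le\Big(\prod_{i\in I'}C_i\Big)\big(C_j\nu_I(g)+\eta\big).$$

Let $\eta\to0$. $\square$

For Gaussian inputs, the best constant can be computed exactly. We denote the permanent of a matrix by $\operatorname{per}$.

**Proposition 2.** *Let $\mu$ be a nondegenerate Gaussian law with inverse covariance matrix $\Lambda$. Then $K_I(1)=1/\operatorname{per}(\Lambda_{II})$. For a pair, this is $1/(\Lambda_{ii}\Lambda_{jj}+\Lambda_{ij}^2)$.*

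*Proof.* We may assume that $\mu$ is centered. On polynomials, the adjoint of $\partial_i$ is $\delta_i=(\Lambda x)_i-\partial_i$. The $\delta_i$ commute, and $\partial_i\delta_j-\delta_j\partial_i=\Lambda_{ij}$. Write $\delta_J=\prod_{j\in J}\delta_j$. Moving all derivatives to the right in $\partial_I\delta_I$ gives, for every polynomial $f$,

$$\|\delta_If\|^2=\sum_{s=0}^k\ \sum_{\substack{J,J'\subseteq I\\|J|=|J'|=s}}\operatorname{per}(\Lambda_{JJ'})\,E\big[\partial_{I\setminus J}f\;\partial_{I\setminus J'}f\big].$$

The same rule shows that $\operatorname{per}(\Lambda_{JJ'})=E[\delta_J1\,\delta_{J'}1]$ when $|J|=|J'|$. Each inner sum is therefore the trace of a product of two Gram matrices, and is nonnegative. Keeping only $s=k$, we get

$$\|\delta_If\|^2\ge\gamma\|f\|^2,\qquad\gamma=\operatorname{per}(\Lambda_{II})=\|\delta_I1\|^2>0 .\tag{10}$$

Thus $\partial_I\delta_I$ is injective on polynomials. It does not increase the degree, so it is bijective.

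Let $g$ be a polynomial, and solve $\partial_I\delta_If=\partial_Ig$. No monomial of $g-\delta_If$ contains all the variables of $I$, so $g-\delta_If\in\mathcal A_I$. By (10),

$$\|\delta_If\|^2=E[f\,\partial_Ig]\le\gamma^{-1/2}\|\delta_If\|\,\|\partial_Ig\| .$$

Hence $D_I^{\rm super}(g)\le\nu_I(g)/\gamma$.

Now let $g$ be a model with $\nu_I(g)<\infty$, and let $g_n$ be its projection onto polynomials of degree at most $n$. Integration by parts, with a dilated smooth cutoff, gives $E[f\partial_Ig]=E[g\,\delta_If]$ for every polynomial $f$. It follows that $\partial_Ig_n$ is the projection of $\partial_Ig$ onto degrees at most $n-k$. So $\nu_I(g_n)\le\nu_I(g)$, and the bound passes to the limit.

Finally, $g=\delta_I1=(-1)^k\partial_Ip/p$ is orthogonal to $\mathcal A_I$, with $\|g\|^2=\gamma$ and $\partial_Ig=\gamma$. It gives equality. $\square$

**Remark 2.** Inequality (10) is a form of Trèves' inequality [23], and is related to Bombieri's inequality [1]; see [3] for similar estimates of right inverses. For Gaussian inputs, Proposition 1 applies with $C_i=1/\Lambda_{ii}$. Comparing the two propositions recovers Marcus' inequality $\operatorname{per}(\Lambda_{II})\ge\prod_{i\in I}\Lambda_{ii}$ [14].

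## 5. Examples for usual distributions

### 5.1. Uniform inputs under convex constraints

Let $\mu$ be uniform on a bounded open convex set $\Omega$. A box $R$ is flat exactly when $2R\subset\Omega$. By (5), $K_I(1)$ is comparable to the squared supremum of the volumes of the $I$-boxes contained in $\Omega$. For pairs, the factors in this comparison are universal.

In the next two examples, the implicit constants may depend on the parameters of the law.

### 5.2. Radial densities

Let $p(x)\propto\exp(-|x|^\alpha)$ with $\alpha\ge1$, and let $d=k\ge2$. At a point with $|x|=s$, the scale $r_i$ is the positive root of

$$t^2+2|x_i|t=(s^\alpha+1)^{2/\alpha}-s^2 .$$

The scales are bounded for $s\le1$. For $s\ge1$, the right side is comparable to $s^{2-\alpha}$. Hence $r_i\lesssim s^{1-\alpha/2}$ for all $i$, and $r_i\lesssim s^{1-\alpha}$ for the largest coordinate. These orders are attained at $x=se_1$. Thus $\sup_{|x|=s}r_I\asymp s^{k-\alpha(k+1)/2}$, and (5) gives

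$$K_I(1)<\infty\iff\alpha\ge\frac{2k}{k+1}.$$

For a single input of the same law, this computation gives $K_{\{i\}}(1)<\infty$ if and only if $\alpha\ge2$.

In the plane, the threshold for the interaction is $4/3$. For $4/3\le\alpha<2$, the crossed DGSM controls the interaction, although neither total index is controlled by its own DGSM. Proposition 1 therefore cannot reach this range. For $1\le\alpha<4/3$, no unweighted bound exists, although the joint law satisfies a Poincaré inequality [2]. Theorem 2 applies for every $\alpha\ge1$.

### 5.3. Exponential inputs with a Gaussian copula

Let $X_1,X_2$ be standard exponential variables, joined by a Gaussian copula with parameter $\rho\in(-1,1)$. We claim that

$$K^X_{\{1,2\}}(1)<\infty\iff\rho\le0 .$$

So the bound (1), which holds at independence, fails with every constant under arbitrarily weak positive dependence.

Apply Corollary 2 with $Z$ Gaussian, with standard marginals and correlation $\rho$. Then $S_i'=\lambda$, the hazard rate of the standard normal law. It satisfies $t\le\lambda(t)\le1+t$ for $t\ge0$, and $\lambda(t)\le e^{-t^2/2}$ for $t\le0$. The scales of $Z$ are

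$$r_i(z)\asymp\frac1{1+|\xi_i|},\qquad\xi=\frac{(z_1-\rho z_2,\ z_2-\rho z_1)}{1-\rho^2}.$$

By (5), the constant is finite if and only if $r_1(z)^2r_2(z)^2\langle(\lambda\otimes\lambda)^2\rangle_{Q(z)}$ is bounded.

If $\rho>0$, take $z=(\rho s,s)$ with $s\to\infty$. Then $\xi=(0,s)$, and this expression is comparable to $s^2$.

If $\rho\le0$, it suffices by Lemma 1(a) to show that $\lambda(z_1)\lambda(z_2)\lesssim(1+|\xi_1|)(1+|\xi_2|)$. When $z_1,z_2\ge0$, this follows from $\xi_i\ge z_i$. Otherwise, by symmetry, suppose $z_1<0$. Since $z_2=(1-\rho^2)\xi_2+\rho z_1$,

$$\lambda(z_1)\lambda(z_2)\le e^{-z_1^2/2}(1+|z_1|)(1+|\xi_2|)\lesssim1+|\xi_2| .$$

This proves the claim.

## 6. Conclusion

For log-concave inputs and their smooth marginal transformations, a weighted crossed DGSM bounds the superset importance exactly when a local condition on boxes holds. The same condition gives the best constant, up to a factor depending only on the order of the interaction.

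We have not optimized this factor, and the value produced by the proof is large. For numerical bounds one should use Theorem 2 or Section 4, whose constants are explicit. We leave open a criterion for copulas that do not come from a log-concave law.

## Appendix A. Proof of Lemma 1

Parts (b) and (d) adapt the usual constructions for slowly varying metrics [9, Section 1.4].

If $|z|_x<1$, then $z$ is a convex combination of the points $\pm|z|_x\,r_i(x)e_i$, so $V(x+z)<V(x)+1$. Convexity along lines through $x$ then gives

$$V(x+z)-V(x)\le|z|_x\quad(|z|_x<1),\qquad V(x+z)-V(x)\ge-|z|_x\quad(z\in\mathbb R^d).\tag{A.1}$$

**(a)** The assertions on $\Omega$ and $V$ follow from (A.1). Suppose that $|y-x|_x\le1/4$ and $0<t<r_i(x)/2$. Then

$$V(y\pm te_i)<V(x)+3/4\le V(y)+1 .$$

Hence $r_i(y)\ge r_i(x)/2$ for all $i$. If $|y-x|_x\le1/8$, this gives $|x-y|_y\le1/4$, and we may exchange $x$ and $y$. The box $Q(x)$ is flat because $e^{1/4}<2$.

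**(b)** By Tonelli's theorem, the middle integral equals $\int_\Omega fN$, where

$$N(y)=\int\frac{\mathbf 1\{y\in Q(x)\}}{|Q(x)|}\,dx_I$$

and $x$ ranges over the points of $\Omega$ with $x_{-I}=y_{-I}$. By (a), $y\in Q(x)$ implies $x\in2Q(y)$ and $|Q(x)|\ge2^{-k}|Q(y)|$. So $N\le4^k$. Likewise, $x\in\frac12Q(y)$ implies $y\in Q(x)$ and $|Q(x)|\le2^k|Q(y)|$. So $N\ge4^{-k}$.

**(c)** Each integrand in (3) is jointly log-concave in $(x,t)$. By [17], the integrals are log-concave in $x$. So is their minimum, restricted to $\Omega$. Positivity on $\Omega$ is clear. If $\varepsilon_j$ is chosen as the sign of $x_j$, the argument of $p$ has norm at least $(|x|+|t|)/2$. This gives the exponential bound.

For the last assertion, fix $x\in\Omega$ and let $n=|J|\ge1$. Write $r_j=r_j(x)$, and set $W(z)=V(x+z)-V(x)$ for $z\in\mathbb R^J$. The set $\{W<1\}$ is open. Hence, for each $j\in J$, there is a sign $\sigma_j$ with $W(\sigma_jr_je_j)\ge1$. It follows that

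$$W(\sigma_jte_j)+2\ge t/r_j\qquad(t\in\mathbb R),$$

by convexity for $t\ge r_j$ and by (A.1) for $t<r_j$. The convex function $W+2$ is finite near $0$. The Hahn–Banach theorem thus gives a linear form $\ell_j\le W+2$ on $\mathbb R^J$ with $|\ell_j(e_j)|=1/r_j$.

Let $b_j$, $j\in J$, be independent and uniform on $(0,1/n)$. Given the other coefficients, $r_j\sum_ib_i\ell_i(e_j)$ is uniform on an interval of length $1/n$. Its modulus is below $1/(3n^2)$ with probability at most $2/(3n)$. So some choice of coefficients avoids all these $n$ events.

For this choice, put $\ell=\sum_ib_i\ell_i/\sum_ib_i$. Then $\ell\le W+2$. Since $\sum_ib_i\le1$, we also have $|\ell(e_j)|\ge1/(3n^2r_j)$ for all $j\in J$. In (3), choose the orthant given by the signs of the $\ell(e_j)$. As $p(x+z)\le p(x)e^{2-\ell(z)}$,

$$w_J(x)\le\frac{e^2p(x)}{\prod_{j\in J}\ell(e_j)^2}\le e^2(3n^2)^{2n}\,p(x)\,r_J(x)^2 .$$

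**(d)** In this part, $Q(x)$ denotes the box associated with the full index set $\{1,\dots,d\}$. By translating and rescaling one fixed smooth function, choose $\theta_x$ with $0\le\theta_x\le1$, equal to $1$ on $Q(x)$ and supported in $2Q(x)$. For measurable $E\subseteq\Omega$, set

$$N_E(y)=\int_E\frac{\theta_x(y)}{|Q(x)|}\,dx .$$

By (a), only points $x\in4Q(y)$ whose scales are within a factor $2$ of those of $y$ contribute.

If $|y-y_0|_{y_0}\le1/8$, then $4Q(y)$ lies in $\{x:|x-y_0|_{y_0}\le5/8\}$, which is a compact subset of $\Omega$. Hence, as $y$ ranges over a compact subset of $\Omega$, the boxes $4Q(y)$ stay in a compact subset of $\Omega$. We may therefore differentiate under the integral. This shows that $N_E$ is smooth on $\Omega$, with $|\partial_JN_E|\le c_d'/r_J$ uniformly in $E$. The proof of (b) gives $N_\Omega\ge4^{-d}$.

Take increasing compact sets $E_n\subset\Omega$ whose interiors cover $\Omega$, and let $\chi_n=N_{E_n}/N_\Omega$. By the previous paragraph, $\chi_n$ has compact support in $\Omega$, and it equals $1$ on any given compact subset for large $n$. The quotient rule gives the bound on $\partial_J\chi_n$. $\square$

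For the facts on convex and log-concave functions used above, see [18] and [4].
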